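\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\DeclareMathOperator{\AGM}{AGM}

\begin{document}

\title[The Fisher-Rao distance as an $f$-divergence]{The Fisher-Rao distance between univariate Cauchy distributions is an $f$-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Okamura showed that the $\alpha$-th power of an $f$-divergence between univariate Cauchy distributions is not a metric if $\alpha>1/2$, $f$ is $C^2$ near $1$, and $f''(1)>0$.
We study how far this extends to general convex $f$.
On this family, the Fisher-Rao distance turns out to be an $f$-divergence itself, and so are the square roots of the Jensen-Shannon and Kullback-Leibler divergences.
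Moreover, the $f$-divergences on this family are closed under products and under real powers of exponent at least $1$.
For each $\alpha$, we also give a growth condition on $f$ which is necessary and sufficient for the $\alpha$-th power to be comparable to a metric on this family.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Two classical constructions quantify how different two probability distributions are.
An $f$-divergence $D_f$ averages a convex function $f$ of the likelihood ratio.
Examples are the Kullback-Leibler divergence (KLD), the Jensen-Shannon divergence (JSD) and the total variation distance (TVD).
The Fisher-Rao distance minimizes the length of a path inside a statistical model, so it satisfies the triangle inequality by definition.
An $f$-divergence seldom does.
Khosravifard, Fooladivanda and Gulliver \cite{KFG} proved that the positive multiples of the TVD are the only $f$-divergences which are metrics on all distributions.

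The usual remedy is to pass to a power $D_f^{\alpha}$.
Kafka, \"Osterreicher and Vincze \cite{KOV} gave a sufficient condition for such a power to be a metric.
Every $\alpha\in(0,1]$ is possible, as the bounded divergences generated by $|1-u^{\alpha}|^{1/\alpha}$ show (see \cite{Ost}).
The square root of the JSD is a metric (\cite{ES}) and embeds isometrically in a Hilbert space (\cite{FT}).
Okamura \cite{Oka} proved that no larger power of the JSD is a metric, as conjectured in \cite{OBL}.

The Cauchy family is a natural test case, because every $f$-divergence on it is a function of the Poincar\'e distance between the parameters (\cite{NO,Ver}).
Its Fisher-Rao distance is a multiple of the Poincar\'e distance (see \cite{Nie}, and \cite{NO2} for invariance in general transformation models).
Nielsen and Okamura \cite{NO} computed many $f$-divergences on this family and showed that the square root of the KLD is a metric there.
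In the negative direction, \cite[Theorem 4.2]{Oka} states that $D_f^{\alpha}$ is not a metric on the Cauchy scale family if $\alpha>1/2$, $f$ is $C^2$ near $1$, and $f''(1)>0$.
The TVD is the only exception to the conclusion mentioned there.

Our first aim is to show that the exceptions include the Fisher-Rao distance itself.
For all univariate Cauchy densities $p$ and $q$, we prove that
\begin{equation}\label{eq:agm}
d_{FR}(p,q)=\frac{\pi}{4\sqrt2}\int_{\mathbb R}\frac{|p(x)^2-q(x)^2|}{\AGM(p(x),q(x))}\,dx,
\end{equation}
where $\AGM$ is the arithmetic-geometric mean, and that the right-hand side is an $f$-divergence with convex $f$.
Thus an $f$-divergence, with no outer function applied to it, can be an unbounded geodesic metric.
The square roots of the KLD and the JSD are also $f$-divergences on this family.
We obtain these facts in Section \ref{sec:real} from a description of all functions of the Poincar\'e distance which are $f$-divergences.
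In Section \ref{sec:power} we show that this class is closed under products and under real powers of exponent at least $1$.
We have not found these results in the literature.

Our second aim is to find the best form of \cite[Theorem 4.2]{Oka}.
In Section \ref{sec:metric}, without any smoothness assumption, we characterize the pairs $(f,\alpha)$ for which $D_f^{\alpha}$ is within constant factors of a metric on the Cauchy family.
That metric can always be taken of the form $D_g^{\alpha}$ with $g$ convex.
We build $g$ from the generator of $d_{FR}^{1/\alpha}$.
We also prove that the behavior of $f$ near $1$ excludes the metric property only when arbitrarily small triangles, of the kind used in \cite{Oka}, already do.

An inequality needed in Section \ref{sec:power} is proved in Appendix \ref{sec:app}.

\section{Framework}\label{sec:framework}

Logarithms are natural.
Let $\mathcal C$ be the family of densities $p_{\mu,\sigma}(x):=\sigma/(\pi((x-\mu)^2+\sigma^2))$, where $\mu\in\mathbb R$ and $\sigma>0$.
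To $p=p_{\mu_1,\sigma_1}$ and $q=p_{\mu_2,\sigma_2}$ we attach $t\ge0$, $\theta\in[0,\pi/2)$ and $r\in[0,1)$ by
\[ \cosh t=1+\frac{(\mu_1-\mu_2)^2+(\sigma_1-\sigma_2)^2}{2\sigma_1\sigma_2},\qquad r=\sin\theta=\tanh\frac t2. \]
Then $t$ is the Poincar\'e distance, and $dt/d\theta=2/\cos\theta$.
On the scale family $\{p_{0,\sigma}\}$ we have $t=|\log(\sigma_1/\sigma_2)|$.
The Fisher metric is $(d\mu^2+d\sigma^2)/(2\sigma^2)$, so $d_{FR}=t/\sqrt2$ (see \cite{Nie}).

Let $\mathcal F$ be the set of convex functions $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, and let $D_f(p:q):=\int f(q/p)\,p\,dx$.
A function on $\mathcal C\times\mathcal C$ is called an {\it $f$-divergence on $\mathcal C$} if it equals $D_f$ for some $f\in\mathcal F$.
We use the following known result.

\begin{Thm}[{\cite[Theorem 1]{NO}, \cite[Theorem 10]{Ver}}]\label{thm:inv}
For each $f\in\mathcal F$, there is a function $h_f$ on $[0,\infty)$ such that $D_f(p:q)=h_f(t)$ for all $p,q\in\mathcal C$.
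\end{Thm}

We encode $f$ by its divergence between two mirror-image Bernoulli distributions:
\begin{align*}
\varphi_f(z)&:=\frac{1+z}{2}f\left(\frac{1-z}{1+z}\right)+\frac{1-z}{2}f\left(\frac{1+z}{1-z}\right),\quad |z|<1,\\
b_f(t)&:=\varphi_f\left(\tanh\frac t2\right)=\frac{f(e^t)+e^tf(e^{-t})}{1+e^t},\quad t\ge0.
\end{align*}
Let $\Phi$ be the set of even convex functions on $(-1,1)$ which vanish at $0$.
Since the perspective of a convex function is convex, $\varphi_f\in\Phi$.
Conversely, every $\varphi\in\Phi$ equals $\varphi_f$ for
\begin{equation}\label{eq:back}
f(u):=\frac{1+u}{2}\,\varphi\left(\frac{1-u}{1+u}\right),
\end{equation}
and this $f$ belongs to $\mathcal F$.
We write $\varphi'$ for the right derivative.
As is standard (cf.~\cite{LV}), the elements of $\Phi$ correspond to the positive Radon measures $\nu$ on $[0,1)$ through $\varphi(z)=\int(|z|-a)_+\,\nu(da)$, where $\nu([0,a])=\varphi'(a)$.

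For a continuous function $\varphi$ on $[0,1)$, let $A\varphi(0):=\varphi(0)$ and, for $\theta>0$,
\begin{equation}\label{eq:A}
\begin{split}
A\varphi(\theta)&:=\frac2\pi\int_0^{\pi/2}\varphi(r\cos\omega)\frac{\cos\theta}{1-r^2\cos^2\omega}\,d\omega\\
&=\frac2\pi\int_0^r\frac{\varphi(z)}{1-z^2}\sqrt{\frac{1-r^2}{r^2-z^2}}\,dz.
\end{split}
\end{equation}
Up to a change of variables and a weight, this is the dual Abel transform of the hyperbolic plane (\cite{Koo}).
Assertion (i) below is a variant of the integral formula in \cite[Theorem 10]{Ver}.

\begin{Prop}\label{prop:basic}
Let $f\in\mathcal F$, and let $\nu$ correspond to $\varphi_f$.\\
{\rm (i)} $h_f(t)=A\varphi_f(\theta)$.\\
{\rm (ii)} $\frac23\,b_f(t/2)\le h_f(t)\le b_f(t)$.\\
{\rm (iii)} $h_f(t)=\int_0^{\theta}G_f(\sin\tau)\,d\tau$, where $G_f$ is the continuous nondecreasing function on $[0,1)$ given for $r>0$ by
\begin{equation}\label{eq:G}
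G_f(r)=\frac2\pi\int_0^{\pi/2}\varphi_f'(r\cos\omega)\cos\omega\,d\omega=\frac2\pi\int\sqrt{\left(1-\frac{a^2}{r^2}\right)_+}\,\nu(da).
\end{equation}
In particular, $h_f$ is nondecreasing and $h_f(t)=O(t)$ as $t\to+0$.
\end{Prop}

\begin{proof}
(i) By Theorem \ref{thm:inv}, we may take $p=p_{0,e^{-t/2}}$ and $q=p_{0,e^{t/2}}$.
With $x=\tan(\omega/2)$ and $z=r\cos\omega$,
\[ p\,dx=\frac{\cos\theta}{2\pi(1-z)}\,d\omega,\qquad q\,dx=\frac{\cos\theta}{2\pi(1+z)}\,d\omega,\qquad |\omega|<\pi. \]
Adding the contributions of $\pm\omega$ and $\pm(\pi-\omega)$ gives (i).

(ii) Let $t>0$. The weight in the first line of \eqref{eq:A} gives $[0,\omega]$ the mass $\frac2\pi\arctan(\tan\omega/\cos\theta)$.
Its total mass is $1$, which yields the upper bound.
Since $\tanh(t/4)=r/(1+\cos\theta)$, the set where $r\cos\omega\ge\tanh(t/4)$ has mass $\frac2\pi\arctan\sqrt{1+2/\cos\theta}\ge\frac23$.
This yields the lower bound.

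(iii) For $\varphi\in C^1([0,1))$ and $z=\sin\theta\cos\omega$,
\[ \frac{\partial}{\partial\theta}\left(\frac{\cos\theta}{1-z^2}\,\varphi(z)\right)-\frac{\partial}{\partial\omega}\left(\frac{z\sin\omega}{1-z^2}\,\varphi(z)\right)=\varphi'(z)\cos\omega. \]
Indeed, the coefficient of $\varphi(z)$ is $r(2\cos^2\omega-1-z^2)/(1-z^2)^2$ in both derivatives, and $\cos^2\theta+r^2\sin^2\omega=1-z^2$.
As $z\sin\omega$ vanishes at $\omega=0$ and $\omega=\pi/2$, we obtain
\begin{equation}\label{eq:der}
(A\varphi)'(\theta)=\frac2\pi\int_0^{\pi/2}\varphi'(r\cos\omega)\cos\omega\,d\omega.
\end{equation}
The function $\varphi_f'$ is a locally bounded pointwise limit of continuous functions.
Hence the integrated form of \eqref{eq:der} holds for $\varphi_f$ by dominated convergence.
The second expression in \eqref{eq:G} follows from Fubini's theorem.
It shows that $G_f$ is continuous and nondecreasing, with $G_f(0)=\frac2\pi\nu(\{0\})$.
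\end{proof}

\section{Realization of metrics as $f$-divergences between the Cauchy distributions}\label{sec:real}

The following is the main theorem of this paper.

\begin{Thm}\label{thm:main}
Let $d$ be one of $d_{FR}$, $\sqrt{D_{KL}}$ and $\sqrt{D_{JS}}$, and let $\beta>0$.
Then $d^{\beta}$ is an $f$-divergence on $\mathcal C$ if and only if $\beta\ge1$.
In this case, $f(u)$ can be taken to be $|u-1|^{\beta}$ times a positive real-analytic function on $(0,\infty)$.
For $d_{FR}$ itself, we can take
\[ f(u)=\frac{\pi}{4\sqrt2}\,\frac{|u^2-1|}{\AGM(1,u)}. \]
\end{Thm}

The proof rests on an explicit inversion of $A$.

\begin{Prop}\label{prop:char}
A function $H(\theta)$ is an $f$-divergence on $\mathcal C$ if and only if $H(\theta)=\int_0^\theta G(\sin\tau)\,d\tau$ for a continuous function $G$ on $[0,1)$ such that
\begin{equation}\label{eq:invert}
\varphi(z):=|z|\int_0^{\pi/2}G(|z|\cos\omega)\,d\omega
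\end{equation}
is convex on $(-1,1)$.
In this case, $D_f=H(\theta)$ holds exactly when $\varphi_f=\varphi$.
\end{Prop}

\begin{proof}
We claim that \eqref{eq:invert} satisfies $A\varphi(\theta)=\int_0^\theta G(\sin\tau)\,d\tau$ for every continuous $G$.
Let $W_k:=\int_0^{\pi/2}\cos^k\omega\,d\omega$.
If $G(r)=r^k$, then $\varphi(z)=W_k|z|^{k+1}$, and the claim follows from \eqref{eq:der} and Wallis' identity $(k+1)W_kW_{k+1}=\pi/2$.
The general case follows by uniform polynomial approximation on $[0,\sin\theta]$.

Abel's classical argument shows that $A$ is injective.
Suppose that $A\varphi=0$.
We multiply the second line of \eqref{eq:A} by $r/\sqrt{(1-r^2)(c^2-r^2)}$ and integrate over $0<r<c$.
This gives $\int_0^c\varphi(z)(1-z^2)^{-1}dz=0$ for all $c\in(0,1)$, so $\varphi=0$.

The assertion now follows from Proposition \ref{prop:basic} (i), (iii) and \eqref{eq:back}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
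We first show that $d=\int_0^\theta G_1(\sin\tau)\,d\tau$, where $G_1$ is an even power series on $(-1,1)$ with nonnegative coefficients and $G_1(0)>0$.
For $d_{FR}$, this holds with $G_1(r)=\sqrt2\,(1-r^2)^{-1/2}$.

For the other two, the closed forms in \cite{CN,NO} read
\[ D_{KL}=-2\log\cos\theta,\qquad D_{JS}=-2\log\cos(\theta/2). \]
The derivative of $\sqrt{-2\log\cos\theta}$ is $S(\sin^2\theta)$, where
\[ S(w):=\left(\frac{-(1-w)\log(1-w)}{w}\right)^{-1/2}=\left(1-\sum_{n\ge1}\frac{w^n}{n(n+1)}\right)^{-1/2}. \]
The last expression shows that $S$ has nonnegative coefficients.
We get $G_1(r)=S(r^2)$ for $\sqrt{D_{KL}}$, and $G_1(r)=\frac12S\big((1-\sqrt{1-r^2})/2\big)$ for $\sqrt{D_{JS}}$.
Both have the required form, since $1-\sqrt{1-r^2}$ has nonnegative coefficients.

In each case $d/t$ has a positive limit as $t\to+0$.
Since $h_f(t)=O(t)$, $d^\beta$ is not an $f$-divergence for $\beta<1$.

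Let $\beta\ge1$.
We have $d=\int_0^rG_1(s)(1-s^2)^{-1/2}ds=rB(r)$, where $B$ is again an even power series with nonnegative coefficients and $B(0)>0$.
The derivative of $d^\beta$ with respect to $\theta$ is
\[ G(r)=\beta r^{\beta-1}B(r)^{\beta-1}G_1(r). \]
Let $Y(r):=rG(r)$. Then
\[ Y'(r)=G(r)\left(\beta+(\beta-1)\frac{rB'(r)}{B(r)}+\frac{rG_1'(r)}{G_1(r)}\right). \]
For a nonzero power series $P$ with nonnegative coefficients, $rP'(r)/P(r)$ is nonnegative, and it is nondecreasing by the Cauchy-Schwarz inequality.
Hence $Y$ is nondecreasing and convex on $[0,1)$.
The function \eqref{eq:invert} equals $\int_0^{\pi/2}Y(|z|\cos\omega)(\cos\omega)^{-1}d\omega$, so it is convex.
By Proposition \ref{prop:char}, $d^\beta$ is an $f$-divergence on $\mathcal C$.
Moreover, $\varphi(z)/|z|^\beta$ extends to a positive real-analytic function on $(-1,1)$, and \eqref{eq:back} gives the stated form of $f$.

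Finally, let $d=d_{FR}$ and $\beta=1$. By Gauss's formula for the complete elliptic integral,
\[ \varphi(z)=\sqrt2\,|z|\int_0^{\pi/2}\frac{d\omega}{\sqrt{1-z^2\cos^2\omega}}=\frac{\pi|z|}{\sqrt2\,\AGM(1+z,1-z)}. \]
Substituting this in \eqref{eq:back} gives the last assertion, and hence \eqref{eq:agm}.
\end{proof}

For $\beta\ge1$, we denote by $f_\beta$ the generator of $d_{FR}^{\beta}$ constructed above, and we put $\varphi_\beta:=\varphi_{f_\beta}$.

\begin{Rem}
(i) On $\mathcal C$, the power $D_{JS}^{\alpha}$ is a metric exactly for $0<\alpha\le1/2$ (\cite{ES,Oka}), and it is an $f$-divergence exactly for $\alpha\ge1/2$.
By \cite{FT}, for each $\alpha\in(0,1]$ there is thus an $f$ for which $(\mathcal C,D_f^\alpha)$ embeds isometrically in a Hilbert space.\\
(ii) The generators $f_\beta$ are extremal.
Suppose that $D_f^\alpha$ is a metric on $\mathcal C$ and $D_f^{\alpha}/d_{FR}\to1$ as $t\to+0$.
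Then $h_f(t)^\alpha\le nh_f(t/n)^\alpha\to d_{FR}$ as $n\to\infty$, so $D_f\le D_{f_{1/\alpha}}$.\\
(iii) A metric square root need not be an $f$-divergence.
The choice $\varphi_f(z)=z^2$ gives a multiple of the Le Cam divergence, with $D_f=1-\cos\theta$.
Its square root $\sqrt2\sin(\theta/2)$ is strictly concave in $\theta$, which Proposition \ref{prop:basic} (iii) forbids.
\end{Rem}

\section{Powers and products of $f$-divergences between the Cauchy distributions}\label{sec:power}

The passage from $d$ to $d^\beta$ in Theorem \ref{thm:main} used a power series expansion.
In fact it is possible for every convex generator.

\begin{Thm}\label{thm:power}
Let $f,g\in\mathcal F$ and $\beta\ge1$.
Then $D_fD_g$ and $D_f^{\beta}$ are $f$-divergences on $\mathcal C$.
\end{Thm}

\begin{proof}
Let $\mathcal H:=\{A\varphi:\varphi\in\Phi\}$.
We first reduce to a smooth case.
If $\varphi_n\in\Phi$ and $A\varphi_n$ converges pointwise to a finite limit, then $(\varphi_n)$ is locally uniformly bounded by Proposition \ref{prop:basic} (ii).
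By convexity, a subsequence converges locally uniformly to some $\varphi\in\Phi$, and the limit of $A\varphi_n$ is $A\varphi$.
Thus $\mathcal H$ is closed under finite pointwise limits.
Every positive Radon measure on $[0,1)$ is a vague limit of measures $w(a)\,da$ with $0\le w\in C_c^\infty((0,1))$.
Vague convergence implies pointwise, locally bounded convergence of $\varphi$, and hence pointwise convergence of $A\varphi$.
We may therefore assume that the measures of $\varphi_f$ and $\varphi_g$ have this form.

We use the variable $\xi:=1/\sin^2\theta\in(1,\infty)$, and put
\[ \psi(\xi):=-\frac{d\theta}{d\xi}=\frac{1}{2\xi\sqrt{\xi-1}}. \]
Let $\mathcal E$ be the space of smooth functions on $(1,\infty)$ which vanish for all large $\xi$.
For $M,F\in\mathcal E$, let
\[ IM(\xi):=\int_0^\infty\sqrt s\,M(\xi+s)\,ds,\qquad \Lambda F(\xi):=\frac2\pi\int_0^\infty\frac{F''(\xi+s)}{\sqrt s}\,ds. \]
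These are multiples of the fractional integral and derivative of order $3/2$ (\cite{SKM}).
Functions $IM$ with $M\ge0$ are multiply monotone in the sense of \cite{Wil}.
Since $\int_0^s\sqrt{(s-u)/u}\,du=\pi s/2$, the operators $I$ and $\Lambda$ are inverse to each other on $\mathcal E$.
Two integrations by parts give Marchaud's form
\begin{equation}\label{eq:mar}
\Lambda F(\xi)=\frac{3}{2\pi}\int_\xi^\infty\frac{F(\eta)-F(\xi)-(\eta-\xi)F'(\xi)}{(\eta-\xi)^{5/2}}\,d\eta.
\end{equation}

For $\nu(da)=w(a)\,da$, the right-hand side of \eqref{eq:G} equals $IM(\xi)$ with $M(\xi)=w(\xi^{-1/2})/(\pi\xi^2)$.
Consequently,
\begin{equation}\label{eq:crit}
F\in\mathcal E,\ \Lambda F\ge0\quad\Longrightarrow\quad \int_\xi^\infty F(\eta)\psi(\eta)\,d\eta\in\mathcal H,
\end{equation}
where the integral is viewed as a function of $\theta$.
Also, $D_f=H_1(\xi)$ and $D_g=H_2(\xi)$, where $H_i(\xi)=\int_\xi^\infty F_i\psi$, $F_i\in\mathcal E$ and $\Lambda F_i\ge0$.
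Each $F_i=I\Lambda F_i$ is nonnegative and nonincreasing.

Let $F\in\mathcal E$ with $\Lambda F\ge0$, and let $U\ge0$ be a smooth function such that
\begin{equation}\label{eq:mult}
F(\eta)\big(U(\xi)-U(\eta)\big)\le-(\eta-\xi)F(\xi)U'(\xi),\qquad 1<\xi<\eta.
\end{equation}
This says that the numerator in \eqref{eq:mar} for $FU$ is at least $U(\xi)$ times the numerator for $F$.
Hence $\Lambda(FU)\ge U\Lambda F\ge0$.

For the product, note that $H_i$ is nonincreasing and convex, because $F_i\psi$ is nonnegative and nonincreasing.
So \eqref{eq:mult} holds for $(F,U)=(F_1,H_2)$ and for $(F_2,H_1)$.
Since $H_1H_2=\int_\xi^\infty(F_1H_2+F_2H_1)\psi$, \eqref{eq:crit} gives $H_1H_2\in\mathcal H$.

For the power, let $\varepsilon>0$, $N:=\varepsilon+H_1$ and $U:=N^{\beta-1}$. Then
\[ U(\xi)-U(\eta)\le(\beta-1)U(\xi)\log\frac{N(\xi)}{N(\eta)},\qquad -U'=(\beta-1)\frac{UF_1\psi}{N}. \]
Therefore Proposition \ref{prop:key} in the appendix gives \eqref{eq:mult} with $F=F_1$.
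By \eqref{eq:crit}, $N^\beta-\varepsilon^\beta=\beta\int_\xi^\infty F_1U\psi$ belongs to $\mathcal H$.
Letting $\varepsilon\to+0$, we conclude that $H_1^\beta\in\mathcal H$.
\end{proof}

\begin{Rem}
Nothing similar holds for distributions on three letters.
The $f$-divergence between $(\lambda p_1,\lambda p_2,1-\lambda)$ and $(\lambda q_1,\lambda q_2,1-\lambda)$ is proportional to $\lambda$.
So if $f$ is not affine, no power $D_f^\beta$ with $\beta\ne1$ is an $f$-divergence there.
\end{Rem}

\section{Metrization of $f$-divergences with general convex generators}\label{sec:metric}

If $f$ is affine near $1$, then $h_f$ vanishes near $0$, and no power of $D_f$ separates points.
Otherwise we call $f$ {\it nondegenerate}. This is equivalent to $\varphi_f>0$ on $(0,1)$.
Two nonnegative functions are {\it comparable} if each is at most a constant multiple of the other.

\begin{Thm}\label{thm:equiv}
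Let $f\in\mathcal F$ be nondegenerate and let $\alpha>0$. The following are equivalent, and they imply $\alpha\le1$.\\
{\rm (a)} There is a constant $C$ such that $b_f(\lambda t)\le C\lambda^{1/\alpha}b_f(t)$ for all $t>0$ and $\lambda\ge1$.\\
{\rm (b)} $D_f^\alpha$ is comparable to a metric on the scale family $\{p_{0,\sigma}\}$.\\
{\rm (c)} There is $g\in\mathcal F$ such that $\varphi_g$ is comparable to $\varphi_f$, and hence $D_g$ to $D_f$, and $D_g^\alpha$ is a metric on $\mathcal C$.
\end{Thm}

Since $t$ is a metric and $h_g$ is nondecreasing, $D_g^\alpha$ is a metric on $\mathcal C$ whenever $g$ is nondegenerate and $h_g^\alpha$ is subadditive.
The scale family shows that subadditivity is also necessary.

For $\varphi\in\Phi$ and $0<a<1$, let $\varphi^{[a]}\in\Phi$ be equal to $\varphi$ on $[0,a]$ and to $\varphi(a)+\varphi'(a)(z-a)$ on $[a,1)$.

\begin{Prop}\label{prop:comp}
Let $f,g\in\mathcal F$ be nondegenerate.\\
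{\rm (i)} $\varphi_f^{[a]}/\varphi_f$ is nonincreasing on $(0,1)$.\\
{\rm (ii)} If $\varphi_g/\varphi_f$ is nonincreasing on $(0,1)$, then $h_g/h_f$ is nonincreasing on $(0,\infty)$.\\
{\rm (iii)} If $0<\alpha\le1$ and $\varphi_g/\varphi_{1/\alpha}$ is nonincreasing on $(0,1)$, then $D_g^\alpha$ is a metric on $\mathcal C$.
\end{Prop}

Assertion (iii) is modeled on the criterion of \cite{KOV}, with $f_{1/\alpha}$ in the place of $|1-u^\alpha|^{1/\alpha}$.

\begin{proof}
(i) On $(a,1)$, the function $\varphi_f/\varphi_f^{[a]}-1$ is the product of $(\varphi_f-\varphi_f^{[a]})/(z-a)$ and $(z-a)/\varphi_f^{[a]}$.
Both factors are nonnegative and nondecreasing.

(ii) By \eqref{eq:A}, $h_g(t)/h_f(t)$ is the mean of $\varphi_g/\varphi_f$ under the probability measure
\[ m_r(dz):=\frac{2}{\pi h_f(t)}\,\frac{\varphi_f(z)}{1-z^2}\sqrt{\frac{1-r^2}{r^2-z^2}}\,dz,\qquad 0<z<r. \]
Fix $a\in(0,1)$. We have $m_r((0,a))=1$ for $r\le a$.
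For $r\ge a$, this mass is nonincreasing in $r$, because the square root decreases and $h_f$ does not.
So $m_r$ is stochastically increasing in $r$, which proves (ii).

(iii) By (ii) with $f=f_{1/\alpha}$, the function $h_g(t)^\alpha/t$ is nonincreasing. Hence $h_g^\alpha$ is subadditive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
Clearly (c) implies (b).
Assume (b).
The chain of scales $1,e^t,\dots,e^{nt}$ gives $h_f(nt)\le C_0n^{1/\alpha}h_f(t)$, with $C_0$ independent of $n$ and $t$.
Taking $n=\lceil2\lambda\rceil\le3\lambda$ and using Proposition \ref{prop:basic} (ii), we obtain
\[ b_f(\lambda t)\le\tfrac32h_f(nt)\le\tfrac32C_0(3\lambda)^{1/\alpha}b_f(t). \]
This is (a).

Assume (a), and put $\beta:=1/\alpha$. With $\lambda=1/t$ we get
\begin{equation}\label{eq:low}
b_f(t)\ge C^{-1}b_f(1)\,t^{\beta},\qquad 0<t\le1.
\end{equation}
As $b_f(t)=O(t)$, we have $\beta\ge1$.
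By Proposition \ref{prop:basic} (ii), $\varphi_\beta(\tanh(t/2))$ is comparable to $t^\beta$.
This has two consequences.
First, by (a), $R:=\varphi_f/\varphi_\beta$ satisfies $R(a)\le C_1R(z)$ for $0<z\le a<1$.
Second, if $a=\tanh(t/2)$ and $a':=\tanh t=2a/(1+a^2)$, then $a'-a\ge a(1-a)$, and convexity gives
\[ \varphi_\beta'(a)\le\frac{\varphi_\beta(a')}{a'-a}\le\frac{C_2\,\varphi_\beta(a)}{a(1-a)}. \]

Now let
\[ \varphi(z):=\sup_{0<a<1}R(a)\,\varphi_\beta^{[a]}(z). \]
The choice $a=|z|$ shows that $\varphi\ge\varphi_f$.
If $0<z\le a$, then $R(a)\varphi_\beta^{[a]}(z)\le C_1\varphi_f(z)$.
If $a<z<1$, then $(z-a)/(1-a)\le z$, so
\[ R(a)\varphi_\beta^{[a]}(z)\le\varphi_f(a)\left(1+C_2\frac za\right)\le(1+C_2)\varphi_f(z), \]
where we used that $\varphi_f(z)/z$ is nondecreasing.
Thus $\varphi$ belongs to $\Phi$ and is comparable to $\varphi_f$.
By Proposition \ref{prop:comp} (i), $\varphi/\varphi_\beta$ is a supremum of nonincreasing functions on $(0,1)$, so it is nonincreasing.
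Let $g$ be obtained from $\varphi$ by \eqref{eq:back}.
Then (c) follows from Proposition \ref{prop:comp} (iii).
\end{proof}

\begin{Cor}\label{cor:reg}
Let $f\in\mathcal F$ and $\alpha>0$. If
\[ \liminf_{\varepsilon\to+0}\frac{f(1+\varepsilon)+f(1-\varepsilon)}{\varepsilon^{1/\alpha}}=0\quad\text{or}\quad\limsup_{u\to\infty}\frac{f(u)+uf(1/u)}{u(\log u)^{1/\alpha}}=\infty, \]
then $D_f^\alpha$ is not a metric on the scale family.
For each $\alpha\in(0,1]$, both rates are attained by $f=f_{1/\alpha}$, for which both quantities are positive and finite and $D_f^\alpha=d_{FR}$.
\end{Cor}

\begin{proof}
Suppose that $D_f^\alpha$ is a metric on the scale family. Then $f$ is nondegenerate and (a) holds.
Subtracting a multiple of $u-1$, we may assume that $f\ge0$.
Then $b_f(t)\le f(1+\varepsilon)+f(1-\varepsilon)$ for $\varepsilon=e^t-1<1$, so \eqref{eq:low} excludes the first condition.
Condition (a) with $t=1$ excludes the second.
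The last assertion follows from Theorem \ref{thm:main} and Proposition \ref{prop:basic} (ii).
\end{proof}

If $f$ is $C^2$ near $1$, the first condition holds for every $\alpha>1/2$, so the corollary contains \cite[Theorem 4.2]{Oka}.
That theorem assumes only convexity and information on $f$ near $1$, and its proof uses small triangles in the scale family.
We finally show that such triangles detect every obstruction of this local kind.

\begin{Thm}\label{thm:germ}
Let $f\in\mathcal F$ be nondegenerate and let $\alpha>0$.
There is $g\in\mathcal F$ such that $g=f$ near $1$ and $D_g^\alpha$ is a metric on $\mathcal C$ if and only if, for some $\delta>0$,
\[ h_f(s+t)^\alpha\le h_f(s)^\alpha+h_f(t)^\alpha\qquad\text{whenever } s,t>0,\ s+t\le\delta. \]
\end{Thm}

\begin{proof}
If $g=f$ near $1$, then $h_g=h_f$ near $0$. So the condition is necessary.

Assume the condition.
Then $h_f(\delta)^\alpha\le nh_f(\delta/n)^\alpha=O(n^{1-\alpha})$, so $\alpha\le1$.
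For $0<a<1$, let $g$ agree with $f$ on $[\frac{1-a}{1+a},\frac{1+a}{1-a}]$, and continue it affinely with the outer one-sided derivatives of $f$.
Then $\varphi_g=\varphi_f^{[a]}$.
Put $k:=h_g^\alpha$.
By Proposition \ref{prop:comp} (i) and (ii), $k/h_f^\alpha$ is nonincreasing.
Hence $k(s+t)\le k(s)+k(t)$ for $s+t\le\delta$.

The measure of $\varphi_g$ is supported in $[0,a]$, so \eqref{eq:G} gives
\[ \frac{t\,h_g'(t)}{h_g(t)}\le t\,\frac{d\theta}{dt}\left(\int_0^\theta\sqrt{\left(1-\frac{a^2}{\sin^2\tau}\right)_+}\,d\tau\right)^{-1} \]
whenever $r>a$.
As $a\to+0$, the integral tends to $\theta$ uniformly.
Since $\theta$ is a strictly concave function of $t$ and $t\,d\theta/dt\to0$ as $t\to\infty$, the supremum of $(t/\theta)\,d\theta/dt$ over $t\ge\delta/4$ is less than $1$.
We can therefore fix $a$ so small that $h_g(t)/t$ is nonincreasing on $[\delta/4,\infty)$.
As $\alpha\le1$, the same is true of $k(t)/t$.

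Let $0<s\le t$ and $s+t>\delta$, so that $t>\delta/2$.
Let $n$ be the least positive integer with $ns\ge\delta/4$.
Either $n=1$ or $ns\le\delta/2$. In both cases, $ns\le t$ and $k(ns)\le nk(s)$. Hence
\[ \frac{k(s)}{s}\ge\frac{k(ns)}{ns}\ge\frac{k(t)}{t}\ge\frac{k(s+t)}{s+t}, \]
and $k(s+t)\le k(s)+k(t)$. Thus $k$ is subadditive on $[0,\infty)$.
\end{proof}

\begin{Rem}
One cannot take $g=f$ in Theorem \ref{thm:equiv} (c).
Let $0<\alpha\le1$ and $\varphi_f(z)=|z|+L(|z|-1/2)_+$, which satisfies (a) for every $L\ge0$.
If $\tanh(t/2)=1/2$, then $h_f(t)$ does not depend on $L$, whereas $h_f(2t)\to\infty$ as $L\to\infty$.
So $D_f^\alpha$ is not a metric for large $L$.
\end{Rem}

\appendix
\section{On an inequality for fractional integrals}\label{sec:app}

We keep the notation $\mathcal E$, $I$ and $\psi$ of Section \ref{sec:power}.

\begin{Prop}\label{prop:key}
Let $0\le M\in\mathcal E$, $F:=IM$, $\varepsilon>0$ and $N(\xi):=\varepsilon+\int_\xi^\infty F\psi$. Then
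\[ F(\eta)\log\frac{N(\xi)}{N(\eta)}\le(\eta-\xi)\frac{F(\xi)^2\psi(\xi)}{N(\xi)},\qquad 1<\xi<\eta. \]
\end{Prop}

\begin{proof}
We first show that $V:=F\,(\psi/N)^{1/3}$ is nonincreasing.
Fix $\xi$, and let $\lambda:=-\psi'(\xi)/\psi(\xi)>0$.
Since $\log\psi$ is convex,
\[ \psi(\xi+u)\ge\psi(\xi)e^{-\lambda u}\ge\psi(\xi)(1-u/s)^{\lambda s},\qquad 0\le u\le s. \]
By Fubini's theorem,
\begin{align*}
N(\xi)&\ge\int_0^\infty M(\xi+s)\int_0^s\sqrt{s-u}\,\psi(\xi+u)\,du\,ds\\
&\ge\psi(\xi)\int_0^\infty\frac{s^{3/2}}{3/2+\lambda s}\,M(\xi+s)\,ds.
\end{align*}
On the other hand, integration by parts gives
\[ \lambda F(\xi)-3F'(\xi)=\int_0^\infty\frac{3/2+\lambda s}{s^{1/2}}\,M(\xi+s)\,ds. \]
By the Cauchy-Schwarz inequality, $N(\lambda F-3F')\ge\psi F^2$ at $\xi$. Therefore, at $\xi$,
\[ (V^3)'=-\frac{F^2\psi}{N^2}\left(N(\lambda F-3F')-\psi F^2\right)\le0. \]

Next, $\psi^{-1/3}=2^{1/3}\xi^{1/3}(\xi-1)^{1/6}$ is concave, being a multiple of a weighted geometric mean of $\xi$, $\xi-1$ and $1$.
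Bounding it below by its chord, we get
\[ \int_\xi^\eta\psi^{2/3}\le(\eta-\xi)\big(\psi(\xi)\psi(\eta)\big)^{1/3}. \]
We have $-(N^{2/3})'=\frac23V\psi^{2/3}$, and $\log(v/w)\le(v-w)/\sqrt{vw}$ for $v\ge w>0$. Hence
\[ \log\frac{N(\xi)}{N(\eta)}\le\frac32\,\frac{N(\xi)^{2/3}-N(\eta)^{2/3}}{(N(\xi)N(\eta))^{1/3}}\le(\eta-\xi)V(\xi)\left(\frac{\psi(\xi)\psi(\eta)}{N(\xi)N(\eta)}\right)^{1/3}. \]
After multiplication by $F(\eta)$, the right-hand side becomes
\[ (\eta-\xi)V(\xi)V(\eta)\left(\frac{\psi(\xi)}{N(\xi)}\right)^{1/3}. \]
The assertion follows from $V(\eta)\le V(\xi)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{KFG} M. Khosravifard, D. Fooladivanda and T. A. Gulliver, Confliction of the convexity and metric properties in $f$-divergences, {\it IEICE Trans. Fundamentals} E90-A (2007), 1848--1853.

\bibitem{KOV} P. Kafka, F. \"Osterreicher and I. Vincze, On powers of $f$-divergences defining a distance, {\it Studia Sci. Math. Hungar.} 26 (1991).

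\bibitem{Ost} F. \"Osterreicher, On a class of perimeter-type distances of probability distributions, {\it Kybernetika} 32 (1996), 389--393.

\bibitem{ES} D. M. Endres and J. E. Schindelin, A new metric for probability distributions, {\it IEEE Trans. Inform. Theory} 49 (2003), 1858--1860.

\bibitem{FT} B. Fuglede and F. Tops{\o}e, Jensen-Shannon divergence and Hilbert space embedding, {\it Proc. IEEE Int. Symp. Inform. Theory} (2004), 31.

\bibitem{Oka} K. Okamura, Metrization of powers of the Jensen-Shannon divergence, {\it Kybernetika} 61 (2025), 481--491; arXiv:2302.10070.

\bibitem{OBL} T. M. Os\'an, D. G. Bussandri and P. W. Lamberti, Monoparametric family of metrics derived from classical Jensen-Shannon divergence, {\it Physica A} 495 (2018), 336--344.

\bibitem{NO} F. Nielsen and K. Okamura, On $f$-divergences between Cauchy distributions, {\it IEEE Trans. Inform. Theory} 69 (2023), 3150--3171; arXiv:2101.12459.

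\bibitem{Ver} S. Verd\'u, The Cauchy distribution in information theory, {\it Entropy} 25 (2023), 346.

\bibitem{Nie} F. Nielsen, On Voronoi diagrams and dual Delaunay complexes on the information-geometric Cauchy manifolds, arXiv:2006.07020.

\bibitem{NO2} F. Nielsen and K. Okamura, Group invariance of $f$-divergences and the Fisher-Rao distance, arXiv:2606.25790.

\bibitem{LV} F. Liese and I. Vajda, On divergences and informations in statistics and information theory, {\it IEEE Trans. Inform. Theory} 52 (2006), 4394--4412.

\bibitem{Koo} T. H. Koornwinder, Jacobi functions and analysis on noncompact semisimple Lie groups, in {\it Special Functions: Group Theoretical Aspects and Applications}, Reidel, 1984, 1--85.

\bibitem{CN} F. Chyzak and F. Nielsen, A closed-form formula for the Kullback-Leibler divergence between Cauchy distributions, arXiv:1905.10965.

\bibitem{SKM} S. G. Samko, A. A. Kilbas and O. I. Marichev, {\it Fractional Integrals and Derivatives}, Gordon and Breach, 1993.

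\bibitem{Wil} R. E. Williamson, Multiply monotone functions and their Laplace transforms, {\it Duke Math. J.} 23 (1956), 189--207.

\end{thebibliography}
\end{document}
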